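# Optimal order of iterative methods free of derivatives for equations with a non-differentiable principal part and a piecewise smooth solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $z=g+TN(z)$ in $L^2$ over a bounded open subset of $\mathbb R^d$. Here $N$ is a pointwise contraction with finitely many smooth branches, and $T$ is a linear operator of norm at most one that need not be smoothing. We assume that the solution is Lipschitz, is of class $C^\sigma$, $\sigma>1$, on each of finitely many Lipschitz subdomains, and changes branch transversally. We show that a Kurchatov-type method, with a filter applied before each linear solve, converges from every starting point with R-order at least $1+\frac{\sigma-1}{2\sigma+d}$. No deterministic method that accesses $T$ only through such linear solves has a higher order per solve on this class. Under the stated assumptions, the convergence theorem covers strongly monotone quasilinear systems and Bellman–Isaacs equations of Cordes type. An additional $L^q$ estimate gives orders arbitrarily close to two for a model problem of elastoplasticity.

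**AMS subject classifications:** 65J15, 49M15, 47H30, 65Y20

**Key words:** Kurchatov method, divided differences, non-differentiable operator, norm gap, optimal order of convergence

## 1. Introduction

Many problems in mechanics and stochastic control can be written as

$$F(z):=z-g-TN(z)=0,\qquad z\in X=L^2(\Omega;\mathbb R^m). \tag{1}$$

Here $\Omega\subset\mathbb R^d$ is bounded and open, $T$ is linear, and $N(z)(x)=N(x,z(x))$, where $N(x,\cdot)$ has kinks. In elastoplasticity $z$ is a gradient and $T$ is a projection. In a Bellman equation with controlled diffusion $z$ is a Hessian and $T=D^2\Delta^{-1}$. In both cases the non-differentiable term is the principal part of the equation, and $T$ gains neither smoothness nor integrability.

Argyros and George [1] analyse a two-step secant method (TSSM) and a two-step Kurchatov method (TSKM). They recommend these methods for non-differentiable terms and compare their numbers of inverses and function values. Their theorems, however, assume that $F$ is continuously Fréchet differentiable. We ask what order of convergence one linear solve can provide for (1).

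Conditions on divided differences that allow non-differentiability, as in [7], give linear error bounds. Superlinear secant methods are known for classes of semismooth equations in finite dimensions [12]. In function spaces, semismoothness of $N$ requires a *norm gap*: $N$ is regarded as a map from $L^p$ to $L^q$ with $p>q$, and the rest of the equation has to recover the loss [8, 14]. The transversality approach of [15] also relies on a smoothing solution operator. For elastoplasticity [5] and for Bellman equations of Cordes type [13], superlinear convergence is proved after discretization; [5] also formulates additional assumptions for the continuous case. The recent paper [4] proves quadratic convergence of Newton's method for Hamilton–Jacobi and fully nonlinear equations with differentiable nonlinearities, and gives a conditional criterion of Nash–Moser type.

We show that piecewise smoothness of the solution can replace the norm gap. The *filtered Kurchatov method* (FKM) has the two substeps

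$$b_n=\Phi_{\varepsilon_n}(z_n),\qquad y_n=b_n-(I-TQ_n)^{-1}F(b_n). \tag{2}$$

The filter $\Phi_\varepsilon$ consists of local least squares fits and does not involve $T$. The matrix function $Q_n$ consists of symmetric divided differences of $N$ at $b_n$. The method needs to know which branch of $N$ is active at a given argument. It needs neither derivatives of $N$ nor the location of the interfaces of the solution.

We say that a sequence has R-order at least $\mu>1$ if its errors are eventually at most $\exp(-c\mu^n)$ for some $c>0$. For contractive equations (1) whose solution is piecewise $C^\sigma$ and changes branch transversally, in the sense of hypotheses (H) below, we prove that the optimal R-order per linear solve among deterministic methods is

$$\mu=1+\frac{\sigma-1}{2\sigma+d}. \tag{3}$$

FKM attains this order. Under the same hypotheses TSSM, TSKM and the semismooth Newton method can fail to be superlinear.

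As usual in a local analysis, the regularity of the solution is assumed. It can fail, for instance at corners of the domain. The lower bound concerns the whole class of operators $T$, and particular operators allow higher orders.

Several ideas are borrowed. Symmetric differences go back to Kurchatov, and smoothing between Newton steps to Nash and Moser [10]. Locating a kink by extrapolation from its two sides is Harten's subcell resolution [6]. Comparing estimates across scales is due to Lepski [9]. Our use of transversality resembles the margin condition in classification [2]. The lower bound uses a resisting oracle in the sense of [11].

Sections 2 and 3 contain the convergence analysis, and Section 4 proves optimality. Examples are given in Section 5.

## 2. Local convergence I

We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_q$ for the $L^q$ norm, and $B(x,r)$ for open balls in $\mathbb R^d$. Vectors carry the Euclidean norm and linear maps the operator norm. For either kind of object set $[\xi]_a=\xi\min\{1,a/|\xi|\}$, with $[0]_a=0$.

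Let $\sigma\ge1$, $L\ge1$, $M>0$ and $\kappa,\theta,\delta\in(0,1)$ be parameters. The hypotheses (H) are the following.

**(h₁)** We have $g\in X$, and $T:L^2(\Omega;\mathbb R^l)\to X$ is linear with $\|T\|\le1$. The map $N:\Omega\times\mathbb R^m\to\mathbb R^l$ is measurable in $x$ and $\kappa$-Lipschitz in its second argument, and $N(\cdot,0)\in L^2$. Functions $v_1,\dots,v_J:\Omega\times\mathbb R^m\to[0,\infty)$ are given. They are measurable in $x$ and $L$-Lipschitz in the second argument, and $\min_jv_j=0$ everywhere.

The equality $v_j=0$ means that branch $j$ is active. For a term $|S(x,z)|$ one takes $v_\pm=\max\{\mp S,0\}$. By (h₁), equation (1) has a unique solution $z^*$, and

$$(1-\kappa)\|z-z^*\|\le\|F(z)\|\le2\|z-z^*\|. \tag{4}$$

**(h₂)** Disjoint open sets $\Omega_1,\dots,\Omega_J\subset\Omega$ cover $\Omega$ up to a null set. Let $\rho(x)$ be the distance from $x$ to $\bigcup_j\partial\Omega_j$. For $0<r\le\delta$ and $t>0$,

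$$|\{y\in\Omega_j\cap B(x,r):\rho(y)\ge r/L\}|\ge2\theta|B(x,r)|\qquad(x\in\Omega_j),$$

$$|\{y\in B(x,r):\rho(y)\le t\}|\le Ltr^{d-1}\qquad(x\in\mathbb R^d).$$

These inequalities hold for suitable $L,\theta,\delta$ if the $\Omega_j$ have Lipschitz boundaries.

**(h₃)** The solution $z^*$ is $L$-Lipschitz. On $\Omega_j$ it agrees with an $L$-Lipschitz function $z^{(j)}:\mathbb R^d\to\mathbb R^m$. For each $x\in\Omega$ there is a polynomial $p_{j,x}$ of degree less than $\sigma$ such that

$$|z^{(j)}(y)-p_{j,x}(y)|\le M|y-x|^\sigma\qquad(|y-x|\le\delta).$$

**(h₄)** Let $\rho_j(x)=\operatorname{dist}(x,\Omega_j)$, with $\rho_j=1$ if $\Omega_j$ is empty. Then $v_j(x,z^*(x))=0$ on $\Omega_j$, and for $x\in\Omega$,

$$\rho_j(x)\le Lv_j(x,z^*(x)),$$

$$\rho_j(x)\le Lv_j(x,z^{(j)}(x))\quad\text{whenever }\rho_j(x)\le\delta.$$

**(h₅)** For almost every $x$ there is a matrix $D(x)$ such that

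$$|N(x,\xi)-N(x,\xi')-D(x)(\xi-\xi')|\le L\big(|\xi-z^*(x)|+|\xi'-z^*(x)|\big)|\xi-\xi'|$$

whenever $\xi$ and $\xi'$ are within distance $\rho(x)/L$ of $z^*(x)$.

Hypothesis (h₄) expresses transversality. Hypothesis (h₅) is a pointwise version of the center-Lipschitz condition of [1], imposed on a ball that shrinks to a point at the interfaces. It implies that $D$ is measurable and $|D|\le\kappa$.

**The filter.** Given $z\in X$, let $E_j$ be the set of $y\in\Omega$ for which $j$ is the least index with $v_j(y,z(y))=0$. Call $j$ *visible* at $(x,r)$ if

$$|E_j\cap B(x,r)|\ge\theta|B(x,r)|.$$

For visible $j$, let $c_j$ be the value at $x$ of the polynomial of degree less than $\sigma$ that fits $z$ best in $L^2(E_j\cap B(x,r))$. Set $P_rz(x)=c_j$, where $j$ is the least visible index minimizing $v_j(x,c_j)$. If no index is visible, set $P_rz(x)=0$. Integrals over $E_j\cap B(x,r)$ depend continuously on $x$, so $P_rz$ is measurable. It is bounded by (9) below.

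Fix $\Lambda>0$ and $0<\omega\le\frac12$. Unless stated otherwise, $\omega=\frac12$. For $0<\varepsilon<1$ put $r_i=\omega^i\varepsilon^{1/(\sigma+d)}$, and let $i_*$ be the first index with $r_{i_*}^\sigma\le\varepsilon^2$. Define

$$\Phi_\varepsilon(z)=P_{r_0}z+\sum_{i=0}^{i_*-1}\big[P_{r_{i+1}}z-P_{r_i}z\big]_{\Lambda r_i^\sigma}, \tag{5}$$

where the truncation is pointwise.

**The method.** For $b=\Phi_\varepsilon(z)$, let $Q^0(x)$ be the matrix with columns

$$\frac{N(x,b(x)+\varepsilon^2\mathbf e_k)-N(x,b(x)-\varepsilon^2\mathbf e_k)}{2\varepsilon^2},\qquad k=1,\dots,m,$$

and put $Q=[Q^0]_\kappa$.

Start from $z_0\in X$ and $\varepsilon_0=\|F(z_0)\|$, and stop if $\varepsilon_n=0$. If $0<\varepsilon_n<1$, form $b_n,Q_n$ from $(z_n,\varepsilon_n)$ and compute $y_n$ by (2). This is the single linear equation

$$y_n=g+T\big(N(b_n)+Q_n(y_n-b_n)\big). \tag{6}$$

Put $\varepsilon_n'=\|N(y_n)-N(b_n)-Q_n(y_n-b_n)\|$. If $\varepsilon_n'\le\kappa\varepsilon_n$, *accept* the step and set $(z_{n+1},\varepsilon_{n+1})=(y_n,\varepsilon_n')$. Otherwise, and also when $\varepsilon_n\ge1$, set

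$$(z_{n+1},\varepsilon_{n+1})=(z_n-F(z_n),\kappa\varepsilon_n).$$

**Theorem 1.** *Let (H) hold with $\sigma>1$, and let $\Lambda\ge4C_0M$, where $C_0=C_0(d,\sigma,L,\theta)$ is the constant of Lemma 1. For every $z_0\in X$, FKM is well defined and converges to $z^*$, with*

$$\|z_n-z^*\|\le\frac{\varepsilon_n}{1-\kappa},\qquad\varepsilon_{n+1}\le\kappa\varepsilon_n. \tag{7}$$

*Moreover, there are $\varepsilon^*,C>0$ such that every step with $0<\varepsilon_n\le\varepsilon^*$ is accepted and satisfies*

$$\varepsilon_{n+1}\le C\varepsilon_n^{\mu}, \tag{8}$$

*with $\mu$ given by (3). Thus the R-order is at least $\mu$. The constants depend only on $d,m,|\Omega|,\Lambda$ and the parameters in (H).*

We first prove two lemmas. Write $e=z-z^*$, extended by zero outside $\Omega$. Let $a_r(x)$ be the mean of $|e|$ over $B(x,r)$.

**Lemma 1.** *Assume (H). There is $C_0=C_0(d,\sigma,L,\theta)$ with the following property. If $x\in\bigcup_j\Omega_j$, $0<r\le\delta/2$ and $a_r(x)\le\theta r/L^3$, then*

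$$|P_rz(x)-z^*(x)|\le C_0\big(Mr^\sigma+a_r(x)\big).$$

**Proof.** Put $B=B(x,r)$. If $E\subset B$ and $|E|\ge\theta|B|$, every polynomial $p$ of degree less than $\sigma$ satisfies

$$\sup_B|p|^2\le\frac{C_\theta}{|E|}\int_E|p|^2.$$

To see this, scale to the unit ball and consider scalar polynomials. If the inequality failed, polynomials $p_k$ with supremum one would satisfy $\int_{E_k}p_k^2\to0$ on sets with $|E_k|\ge\theta|B|$. A subsequence would converge uniformly to some $p\ne0$. This is impossible because $|\{|p|<t\}|\to0$ as $t\to0$.

If $p$ is the least squares fit to $w$ on $E$, then $\int_E|p|^2=\int_Ep\cdot w$. Hence

$$\sup_B|p|\le\frac{C_\theta}{|E|}\int_E|w|. \tag{9}$$

By (h₁) and (h₄),

$$\rho_j(y)\le L^2|e(y)|\qquad(y\in E_j). \tag{10}$$

If $\Omega_j$ is nonempty, (h₃) gives

$$|z^{(j)}-z^*|\le2L\rho_j\quad\text{on }\Omega. \tag{11}$$

Let $x\in\Omega_i$. We claim that $i$ is visible. Suppose that $y\in\Omega_i\cap B$ has $\rho(y)\ge r/L$ and lies in $E_j$ with $j\ne i$. Then $\rho_j(y)\ge r/L$, so $|e(y)|\ge r/L^3$ by (10). By Chebyshev's inequality these points have measure at most $\theta|B|$. The claim now follows from (h₂).

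Let $j$ be any visible index. By (10), the mean of $\rho_j$ over $E_j\cap B$ is at most $L^2a_r(x)/\theta\le r$. Hence $\Omega_j$ is nonempty and $\rho_j(x)\le2r\le\delta$. On $E_j$ we have $|z-z^{(j)}|\le3L^3|e|$ by (10) and (11). Applying (9) to $w=z-p_{j,x}$ yields

$$|c_j-z^{(j)}(x)|\le\alpha:=C_\theta\big(Mr^\sigma+3L^3a_r(x)/\theta\big).$$

In particular $v_i(x,c_i)\le L\alpha$. The selected index $j$ therefore satisfies $v_j(x,z^{(j)}(x))\le2L\alpha$, and (h₄) gives $\rho_j(x)\le2L^2\alpha$. By (11), $|c_j-z^*(x)|\le(1+4L^3)\alpha$. ∎

The second lemma estimates the linearization error

$$R=N(b)+Q(z^*-b)-N(z^*),\qquad b=\Phi_\varepsilon(z).$$

The idea is that a filtered error of height $r^\sigma$ must come from an error of comparable mean size on a ball of radius $r$. It can change the active branch only on a fraction $O(r^{\sigma-1})$ of that ball.

**Lemma 2.** *Under the assumptions of Theorem 1 there are $\bar\varepsilon,C_1,C>0$, independent of $\omega$, with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $\|e\|\le2\varepsilon/(1-\kappa)$. Then there is a measurable function $t\ge\varepsilon^2$ such that, with $\Sigma=\{x\in\Omega:\rho(x)\le C_1t(x)\}$, almost everywhere*

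$$|R|\le Ct\ \text{ on }\Sigma,\qquad |R|\le Ct^2\ \text{ and }\ |Q-D|\le Ct\ \text{ off }\Sigma. \tag{12}$$

*Furthermore,*

$$\sup t\le\varepsilon^2+C\omega^{-\sigma}\|e\|_q^{\sigma q/(\sigma q+d)}\qquad(1\le q\le2), \tag{13}$$

$$\|R\|\le C\omega^{-2\sigma}\varepsilon^\mu. \tag{14}$$

**Proof.** For $0\le i\le i_*$ let $G_i=\{x\in\Omega:a_{r_i}(x)>Mr_i^\sigma\}$. Hölder's inequality gives $a_r\le Cr^{-d/q}\|e\|_q$, so

$$G_i\ne\emptyset\quad\Longrightarrow\quad r_i\le C\|e\|_q^{q/(\sigma q+d)}. \tag{15}$$

For $q=2$ the right side is $O(\varepsilon^{2/(2\sigma+d)})=o(r_0)$. We can therefore choose $\bar\varepsilon$ so that $G_0$ is empty, $r_0\le\delta/2$ and $Mr_0^{\sigma-1}\le\theta/L^3$.

For $x\in\Omega$, let $k=k(x)\le i_*$ be the largest index with $x\notin G_0\cup\dots\cup G_k$. Put $t(x)=\max\{\varepsilon^2,r_k^\sigma\}$. If $k=i_*$, then $t(x)=\varepsilon^2$. Otherwise

$$x\in G_{k+1},\qquad t(x)=\omega^{-\sigma}r_{k+1}^\sigma. \tag{16}$$

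Together with (15), this proves (13).

For almost every $x$, Lemma 1 gives $|P_{r_i}z(x)-z^*(x)|\le2C_0Mr_i^\sigma$ for all $i\le k$. Since $\Lambda\ge4C_0M$, the terms of (5) with $i<k$ are not truncated. Thus

$$|b(x)-z^*(x)|\le2C_0Mr_k^\sigma+\Lambda\sum_{i\ge k}r_i^\sigma\le3\Lambda t(x).$$

It follows that $|R|\le2\kappa|b-z^*|\le Ct$ almost everywhere.

Take $C_1=L(3\Lambda+1)$. Off $\Sigma$, the point $b(x)$ and all nodes of $Q^0(x)$ lie in the ball of (h₅). Hence $|Q^0-D|\le Ct$. Since $|D|\le\kappa$, we have $|Q-Q^0|\le|Q^0-D|$, and so $|Q-D|\le Ct$. Using (h₅) again,

$$|R|\le L|b-z^*|^2+|Q-D|\,|b-z^*|\le Ct^2.$$

This proves (12).

From (12) and (16),

$$\|R\|^2\le C\varepsilon^4+C\sum_{i=1}^{i_*}\Big(\omega^{-4\sigma}r_i^{4\sigma}|G_i|+\omega^{-2\sigma}r_i^{2\sigma}\big|G_i\cap\{\rho\le C_1\omega^{-\sigma}r_i^\sigma\}\big|\Big).$$

Choose a maximal family of disjoint balls of radius $r_i$ with centers in $G_i$. The integral of $|e|^2$ over each of them is at least $cr_i^{2\sigma+d}$. Their number is therefore at most $C\|e\|^2r_i^{-2\sigma-d}$. The doubled balls cover $G_i$. By (h₂), the $i$th term of the sum is at most

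$$C\omega^{-4\sigma}\|e\|^2r_i^{-2\sigma-d}\big(r_i^{4\sigma+d}+r_i^{3\sigma+d-1}\big)\le C\omega^{-4\sigma}\|e\|^2r_i^{\sigma-1}.$$

By (15), only indices with $r_i\le C\varepsilon^{2/(2\sigma+d)}$ contribute. Summing the geometric series gives

$$\|R\|^2\le C\varepsilon^4+C\omega^{-4\sigma}\varepsilon^{2+2(\sigma-1)/(2\sigma+d)}.$$

This is (14), because $\mu<2$. ∎

**Proof of Theorem 1.** Since $\|TQ_n\|\le\kappa$, equation (6) has a unique solution. By (6), $\|F(y_n)\|\le\varepsilon_n'$. Also $\|F(z-F(z))\|\le\kappa\|F(z)\|$ for every $z$. Induction gives $\|F(z_n)\|\le\varepsilon_n$, and (7) follows from (4) and the acceptance rule.

Let $R_n$ be the linearization error in step $n$. Subtracting (1) from (6) gives

$$y_n-z^*=T\big(R_n+Q_n(y_n-z^*)\big). \tag{17}$$

Therefore

$$\|y_n-z^*\|\le\frac{\|R_n\|}{1-\kappa},\qquad \varepsilon_n'\le\|R_n\|+2\kappa\|y_n-z^*\|\le\frac{1+\kappa}{1-\kappa}\|R_n\|. \tag{18}$$

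If $\varepsilon_n\le\bar\varepsilon$, Lemma 2 yields $\varepsilon_n'\le C\varepsilon_n^\mu$. Choose $\varepsilon^*\le\bar\varepsilon$ with $C(\varepsilon^*)^{\mu-1}\le\kappa$. Then every step with $\varepsilon_n\le\varepsilon^*$ is accepted, and (8) holds. ∎

**Remark 1.**

(i) If $\varepsilon_n$ is reset to $\|F(z_n)\|$ before each step, the proof and (4) give the Q-order estimate $\|z_{n+1}-z^*\|\le C\|z_n-z^*\|^\mu$ in an $L^2$ ball about $z^*$.

(ii) With $\omega=\frac12$ the filter uses $O(\log(1/\varepsilon))$ scales. With $\omega=\min\{\frac12,\varepsilon^\gamma\}$ it uses at most $2+2/\gamma$ scales, and (14) gives the order $\mu-2\sigma\gamma$ for small $\gamma>0$. Thus every order below $\mu$ is reached with a bounded number of fits per point and step.

(iii) The constant $M$ need not be known. If the method is run with a non-integer $\sigma'\in(1,\sigma)$, then (h₃) holds for $\sigma'$ with arbitrarily small $M$ after $\delta$ is decreased. Any $\Lambda>0$ is then admissible.

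**Remark 2.** The estimate survives discretization. Run FKM with $\tilde T,\tilde g$ in place of $T,g$, where $\|\tilde T\|\le1$ and

$$\|z^*-\tilde g-\tilde TN(z^*)\|\le\eta.$$

Then $\|z_n-z^*\|\le(\varepsilon_n+\eta)/(1-\kappa)$, so Lemma 2 applies while $\eta\le\varepsilon_n\le\bar\varepsilon$. In (18), $\|R_n\|$ is replaced by $\|R_n\|+\eta$, which gives $\varepsilon_n'\le C(\varepsilon_n^\mu+\eta)$. For bounded $\varepsilon_0$, accuracy $O(\eta)$ is thus reached in $O(\log\log(1/\eta))$ steps. The constants do not depend on $\tilde T$.

## 3. Local convergence II

The order (3) is less than $\frac32$. For elliptic problems it can be improved, because the linearized equation at the solution is often stable in $L^q$ with $q<2$. Define

$$\nu=\frac{\sigma(q+1)}{\sigma q+d}.$$

We have $1<\nu<2$ for $\sigma>d$ and $q\ge1$. The hypotheses (A) are the following.

**(a₁)** The assumptions of Theorem 1 hold, and $\sigma>d$.

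**(a₂)** For some $q\in[1,2)$ there is $C_q$ such that $\|(I-TD)^{-1}Tw\|_q\le C_q\|w\|_q$ for all $w\in L^2$.

No $L^q$ estimate is required for the operators $I-TQ_n$ that the method inverts.

**Theorem 2.** *Under (A), FKM converges to $z^*$ in $L^2$ from every starting point with R-order at least $\nu$.*

**Proof.** Put $e_n=z_n-z^*$ and

$$t_n=\varepsilon_n^2+\|e_n\|_q^{\sigma q/(\sigma q+d)}.$$

By Theorem 1, $t_n\to0$ and all steps with large $n$ are accepted. For such $n$, the function $t$ of Lemma 2 is at most $Ct_n$. By (h₂), the corresponding set $\Sigma_n$ has measure at most $Ct_n$. Hence (12) and (18) give

$$\|R_n\|_q\le Ct_n^{1+1/q},\qquad \varepsilon_{n+1}+\|e_{n+1}\|\le C\|R_n\|\le Ct_n^{3/2}.$$

By (12) and Hölder's inequality,

$$\|(Q_n-D)e_{n+1}\|_q\le\big(Ct_n+2|\Sigma_n|^{1/q-1/2}\big)\|e_{n+1}\|\le Ct_n^{1+1/q}.$$

Equation (17) can be written as

$$e_{n+1}=(I-TD)^{-1}T\big(R_n+(Q_n-D)e_{n+1}\big).$$

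So (a₂) yields $\|e_{n+1}\|_q\le Ct_n^{1+1/q}$. Consequently $t_{n+1}\le Ct_n^3+Ct_n^\nu\le Ct_n^\nu$. Since $\|e_{n+1}\|\le Ct_n^{3/2}$, the claim follows. ∎

## 4. Optimality of the order

We consider methods that know $\Omega,g,N$, the $v_j$ and the parameters in (H), and that learn about $T$ only through *calls*. A call submits functions $f,c$ and a linear operator $Q$ with $\|Q\|<1$. It returns the solution $y$ of

$$y=f+T(c+Qy). \tag{19}$$

An evaluation of $F$ is a call with $Q=0$. An accepted step of FKM is one call.

A *deterministic method* chooses its approximation $\hat z_n\in X$ after $n$ calls, and its next call, as arbitrary functions of the answers received. Memory and all other computations are unrestricted.

**Theorem 3.** *Let $d\ge1$, $\sigma\ge1$, $\Omega=(-1,1)^d$, $m=l=1$, $g(x)=x_1$, $N(\xi)=|\xi|/2$ and $v_\pm(\xi)=\max\{\mp\xi,0\}$. For every deterministic method there is an operator $T$ such that (H) holds and, for all $n\ge0$,*

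$$\|\hat z_n-z^*\|\ge\begin{cases}\exp(-C\mu^n),&\sigma>1,\\ \exp\big(-C(n+1)\log(n+2)\big),&\sigma=1.\end{cases}$$

*The constant $C$ and the parameters in (H) depend only on $d$ and $\sigma$.*

Thus the order in Theorem 1 is optimal, and for $\sigma=1$ no order above one is possible.

**Proof.** We build $T$ by adding one operator of rank one at each call.

*Parameters.* Fix $\chi\in C_c^\infty((-2,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Put $A=\|\chi\|_{L^2(\mathbb R^d)}\ge1$. Choose $\lambda>0$ with $\lambda(A+\|\nabla\chi\|_\infty)\le\frac18$, and let $\lambda_n=\lambda(n+1)^{-2}$. Then $A\sum\lambda_n\le\frac12$. Define $\eta_n$ and $r_n$ by

$$r_0=\tfrac14,\qquad\eta_n=r_n^{\sigma+d/2},\qquad\eta_{n+1}=c_*(n+1)^{-5}\eta_n^\mu. \tag{20}$$

The constant $c_*\le2^{-\sigma-d/2}$ is fixed below. In particular $r_{n+1}\le r_n/2$.

We shall choose numbers $\tau_n$ and put

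$$p_n=(\tau_n,0,\dots,0),\qquad K_n=p_n+[-r_n,r_n]^d,\qquad\beta_n(x)=r_n^{-d/2}\chi\big((x-p_n)/r_n\big).$$

The operators will be

$$T_n=\sum_{k<n}s_k\langle\zeta_k,\cdot\rangle\beta_k,\qquad0\le s_k\le\lambda_k,\quad\|\zeta_k\|\le1,$$

so that $\|T_n\|\le\frac12$. Let $u_n$ be the solution of $u=g+T_nN(u)$.

*Induction hypothesis.* After $n$ calls we have subspaces $W_0\subset\dots\subset W_n$ with $\dim W_n\le2n$, and the following statements hold.

1. Every operator of norm at most one that agrees with $T_n$ on $W_n$ produces the answers given so far.
2. $\operatorname{dist}(N(u_n),W_n)\ge\eta_n$.
3. $K_0\supset\dots\supset K_n$, and $u_n=x_1-\tau_n$ on $K_n$.

They hold for $n=0$ with $T_0=0$, $W_0=\{0\}$ and $\tau_0=0$.

*Perturbing the solution.* By statement 2 there is $\zeta_n\perp W_n$ with $\|\zeta_n\|\le1$ and $\langle\zeta_n,N(u_n)\rangle=\eta_n$. For $0\le s\le\lambda_n$ let

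$$T^s=T_n+s\langle\zeta_n,\cdot\rangle\beta_n.$$

Let $u^s$ solve $u=g+T^sN(u)$. It depends continuously on $s$, and

$$u^s-u_n=T^s\big(N(u^s)-N(u_n)\big)+s\eta_n\beta_n. \tag{21}$$

Hence

$$\|u^s-u_n\|\le2As\eta_n. \tag{22}$$

On $K_n$, each $\beta_k$ with $k\le n$ is a constant not exceeding $r_n^{-d/2}$. So the first term on the right of (21) is constant on $K_n$, with modulus at most

$$\Big(\sum_k\lambda_k\Big)r_n^{-d/2}As\eta_n\le\tfrac12sr_n^\sigma.$$

The second term equals $sr_n^\sigma$ there. Thus $u^s=x_1-\tau(s)$ on $K_n$, where

$$\tfrac12sr_n^\sigma\le\tau_n-\tau(s)\le\tfrac32sr_n^\sigma\le\tfrac12r_n. \tag{23}$$

In particular $\tau(s)$ takes every value in $[\tau_n-\frac12\lambda_nr_n^\sigma,\tau_n]$.

*Answering the next call.* The approximation $\hat z_n$ and the next call $(f,c,Q)$ are already determined. Let $y^s$ be the answer for $T^s$. Subtracting the equations (19) for $s$ and for $0$ shows that $y^s-y^0$ is a multiple of $(I-T_nQ)^{-1}\beta_n$. So all the vectors $c+Qy^s$ lie in

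$$W'=W_n+\operatorname{span}\big\{c+Qy^0,\ Q(I-T_nQ)^{-1}\beta_n,\ N(\hat z_n)\big\}.$$

This space does not depend on $s$, and its dimension is less than $\ell:=2n+4$.

Put $h=\lambda_nr_n^\sigma/(4\ell)$ and $\alpha_k=\tau_n-(2k-1)h$ for $1\le k\le\ell$. On $K_n$ consider

$$H_k=\tfrac12|x_1-\alpha_k-h|+\tfrac12|x_1-\alpha_k+h|-|x_1-\alpha_k|=\max\{h-|x_1-\alpha_k|,0\}.$$

These functions are orthogonal in $L^2(K_n)$, with common squared norm $H^2=\frac23h^3(2r_n)^{d-1}$. Their projections onto $W'|_{K_n}$ have squared norms summing to at most $(\ell-1)H^2$. Hence some $H_k$ has distance at least $H/\sqrt\ell$ from $W'|_{K_n}$.

Each $H_k$ is a combination, with coefficients $1,1,-2$, of three functions $N(u^s)|_{K_n}$. So there is $s\in[0,\lambda_n]$ with

$$\operatorname{dist}(N(u^s),W')\ge\frac{H}{4\sqrt\ell}\ge c'(n+1)^{-5}r_n^{(3\sigma+d-1)/2}=c'(n+1)^{-5}\eta_n^\mu.$$

Here $c'$ depends only on $d$ and $\lambda$. We take $c_*\le c'$ in (20).

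Set $s_n=s$, give the answer $y^s$, and put

$$\tau_{n+1}=\tau(s),\qquad W_{n+1}=W_n+\operatorname{span}\{c+Qy^s,N(\hat z_n)\}.$$

Statement 1 holds for $n+1$ because $T^s=T_n$ on $W_n$ and (19) has a unique solution. Statement 2 holds because $W_{n+1}\subset W'$. Statement 3 follows from (23).

*The limit equation.* Let $T=\lim T_n$. It agrees with $T_n$ on $W_n$, so it produces all the answers given. Its solution is $z^*=\lim u_n$, and (22) gives

$$\|z^*-u_n\|\le2A\eta_n\sum_{k\ge n}\lambda_k\le\eta_n.$$

Therefore

$$\tfrac12\eta_n\le\langle\zeta_n,N(z^*)\rangle\le\tfrac32\eta_n. \tag{24}$$

It follows that

$$z^*(x)=x_1+\sum_{n\ge0}\gamma_nr_n^\sigma\chi\big((x-p_n)/r_n\big),\qquad|\gamma_n|\le2\lambda_n.$$

The Taylor polynomial of degree less than $\sigma$ at $x$ approximates $r_n^\sigma\chi((y-p_n)/r_n)$ to within $C|y-x|^\sigma$, uniformly in $n$. Also $|\nabla(z^*-x_1)|\le\frac12$, and $z^*=x_1$ outside $[-\frac34,\frac34]^d$.

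The sets $\Omega_\pm=\{\pm z^*>0\}$ are thus the two parts of the cube separated by a $1$-Lipschitz graph. Moreover, $|z^*|$ is at least half the distance to this graph. Hence (H) holds with $z^{(\pm)}=z^*$ and with parameters depending only on $d$ and $\sigma$.

Finally, $\zeta_{n+1}\perp N(\hat z_n)$. By (24),

$$\tfrac12\eta_{n+1}\le\langle\zeta_{n+1},N(z^*)-N(\hat z_n)\rangle\le\tfrac12\|z^*-\hat z_n\|.$$

Taking logarithms in (20) gives the stated lower bounds for $\eta_{n+1}$. ∎

## 5. Examples

We first give a simple criterion for (h₂)–(h₅). Let $\Omega$ be a Lipschitz domain. Let $S(x,\xi)$ be continuous on $\bar\Omega\times\mathbb R^m$ and uniformly Lipschitz in $\xi$. Suppose that $N(x,\cdot)$ is $C^2$, with uniformly bounded second derivatives, wherever $S\ne0$. We say that $z^*$ has a *regular interface* if the following hold.

- There is an open set $\Omega_-$ with $\bar\Omega_-\subset\Omega$ and with $C^1$ boundary $\Gamma$. We put $\Omega_+=\Omega\setminus\bar\Omega_-$.
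- The solution $z^*$ is continuous and agrees on $\Omega_\pm$ with functions $z^{(\pm)}\in C^\sigma_c(\mathbb R^d;\mathbb R^m)$, where $\sigma>1$.
- The functions $s_\pm(x)=S(x,z^{(\pm)}(x))$ satisfy $\pm s_\pm>0$ on $\bar\Omega_\pm\setminus\Gamma$. They are $C^1$ near $\Gamma$, with nonzero gradient on $\Gamma$.

In this case both $s_\pm$ vanish on $\Gamma$ and change sign across it. Near $\Gamma$ their moduli are comparable to $\operatorname{dist}(x,\Gamma)$. This gives (h₄) with $v_\pm=\max\{\mp S,0\}$. It also gives $|S(x,z^*(x))|\ge c\rho(x)$, and hence (h₅). Hypotheses (h₂) and (h₃) are immediate.

**Example 1 (quasilinear systems and elastoplasticity).** Consider

$$-\operatorname{div}a(\nabla u)=f,\qquad u\in H_0^1(\Omega;\mathbb R^k).$$

Suppose that $a$ is strongly monotone with constant $\alpha$ and Lipschitz with constant $\beta>\alpha$. Let $T$ be the orthogonal projection of $L^2$ onto $\nabla H_0^1$, and put

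$$\tau=\alpha/\beta^2,\qquad N(\xi)=\xi-\tau a(\xi),\qquad g=\tau\nabla(-\Delta)^{-1}f.$$

Then the problem is (1) for $z=\nabla u$, with $\kappa=(1-\alpha^2/\beta^2)^{1/2}$. Equation (6) is one linear elliptic boundary value problem. Theorem 1 gives superlinear convergence in the energy norm whenever the criterion above holds. Remark 2 covers conforming Galerkin methods with exact integration. There $\tilde T$ is the projection onto the discrete gradients, $\tilde g=\tilde Tg$, and $\eta$ is the best approximation error.

For a concrete case, take the scalar law of antiplane elastoplasticity with linear hardening,

$$a(\xi)=\alpha\xi+(1-\alpha)\frac{\xi}{\max\{1,|\xi|\}},\qquad0<\alpha<1,$$

with $S(\xi)=|\xi|-1$. Let $d\ge2$, $\Omega=B(0,2)$ and $f=d$. Then $a(z^*)=-x$, so

$$z^*(x)=\begin{cases}-x,&|x|\le1,\\ -\Big(1+\dfrac{|x|-1}{\alpha}\Big)\dfrac{x}{|x|},&|x|\ge1.\end{cases}$$

The interface is regular for every $\sigma>1$.

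To verify (a₂) we use the following result of [3]. Let $\Omega$ and $\Omega_-$ be bounded $C^1$ domains with $\bar\Omega_-\subset\Omega$. Let $\mathcal A$ be a real symmetric, uniformly elliptic matrix function that is uniformly continuous on $\Omega_-$ and on $\Omega\setminus\bar\Omega_-$. Then $-\operatorname{div}\mathcal A\nabla:W_0^{1,q}\to W^{-1,q}$ is an isomorphism for $1<q<\infty$.

The matrix $\mathcal A=I-D=\tau a'(z^*)$ has these properties. Moreover, $(I-TD)^{-1}Tw=\nabla v$, where $v\in H_0^1$ solves $\operatorname{div}\mathcal A\nabla v=\operatorname{div}w$. So (a₂) holds for every $q\in(1,2)$. By Theorem 2, FKM with $\sigma>d$ has every R-order below $2\sigma/(\sigma+d)$, from any starting point, radial or not. This bound tends to two as $\sigma\to\infty$.

**Example 2 (Bellman and Isaacs equations).** Let $\Omega$ be convex, and consider

$$\min_i\max_j\big(A^{ij}(x):D^2u-f^{ij}(x)\big)=0,\qquad u\in H^2\cap H_0^1,$$

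with finitely many controls and $f^{ij}\in L^2$. Assume the Cordes condition: after each expression is multiplied by a positive function, $|I-A^{ij}|\le\kappa<1$ in the Frobenius norm. In the plane this follows from uniform ellipticity, using the factor $\operatorname{tr}A^{ij}/|A^{ij}|^2$.

The Miranda–Talenti inequality $\|D^2u\|\le\|\Delta u\|$ on $H^2\cap H^1_0$ (see [13]) says that $T=D^2\Delta^{-1}$ has norm at most one. The problem is (1) for $z=D^2u$, with $g=0$ and

$$N(x,\xi)=\operatorname{tr}\xi-\min_i\max_j\big(A^{ij}(x):\xi-f^{ij}(x)\big).$$

Under (H) with $\sigma>1$, Theorem 1 gives order $\mu$ in $H^2$.

Every smooth closed interface in $\Omega$ occurs in this way with smooth data. Take two smooth Cordes matrices $A_\pm$. Take a smooth $\varphi$ such that $\Omega_-=\{\varphi<0\}$ has closure in $\Omega$ and $\nabla\varphi\ne0$ on $\{\varphi=0\}$. Let $u_+$ be smooth and vanish on $\partial\Omega$, and put

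$$u_-=u_++\varphi^3,\qquad f_\pm=A_\pm:D^2u_\pm+k_\pm.$$

Here $k_\pm\ge0$ is smooth and vanishes near $\bar\Omega_\pm$. With $S=(A_+:\xi-f_+)-(A_-:\xi-f_-)$ we obtain

$$s_\pm=6\varphi\,A_\mp\nabla\varphi\cdot\nabla\varphi+3\varphi^2A_\mp:D^2\varphi+k_--k_+.$$

Choose $k_\pm$ large outside a small neighborhood of $\bar\Omega_\pm$. Then the function equal to $u_\pm$ on $\Omega_\pm$ solves $\max_\pm(A_\pm:D^2u-f_\pm)=0$, and its Hessian has a regular interface for every $\sigma>1$.

**Example 3 (the methods without a filter).** Let $\Omega=(-1,1)$ and $N(\xi)=\frac34\max\{\xi,0\}$. Put $(Tw)(x)=w(2x)$ for $|x|<\frac12$, and $(Tw)(x)=0$ otherwise. Choose $g$ so that $z^*(x)=x$. Then $g(x)=-x/2$ on $(0,\frac12)$, and (H) holds for every $\sigma$.

Each substep of TSSM, TSKM or the semismooth Newton method has the form (6). Its base point $b$ is an earlier iterate. Its coefficient $Q(x)$ is a difference quotient of $N$, taken to be the derivative when the nodes coincide. The nodes are earlier iterates or, for TSKM, the reflection $2v-w$ of two of them.

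If $b$ and the nodes are negative on $(0,a)$, then $N(b)=Q=0$ there. The new iterate therefore equals $-x/2$ on $(0,a/2)$.

Start from $w=x-a$ and $v=x-2a$, with $a>0$ arbitrarily small. By induction, the iterate produced by the $k$th substep equals $-x/2$ on $(0,2^{-k}a)$. Its error is therefore at least

$$\tfrac{\sqrt3}{2}\,(2^{-k}a)^{3/2}.$$

None of the three methods converges superlinearly from these smooth starting points, although they are uniformly close to $z^*$. By Theorem 1, FKM with sufficiently large $\sigma$ attains any order below $\frac32$ on this equation.

## References

[1] I. K. Argyros, S. George, *Local convergence analysis of two competing two-step iterative methods free of derivatives for solving equations and systems of equations*, Math. Commun. **24** (2019), 265–278.

[2] J.-Y. Audibert, A. B. Tsybakov, *Fast learning rates for plug-in classifiers*, Ann. Statist. **35** (2007), 608–633.

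[3] J. Elschner, J. Rehberg, G. Schmidt, *Optimal regularity for elliptic transmission problems including $C^1$ interfaces*, Interfaces Free Bound. **9** (2007), 233–252.

[4] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang, *Newton's method and policy iterations for viscous Hamilton–Jacobi equations*, arXiv:2611.15678, 2026.

[5] P. G. Gruber, J. Valdman, *Solution of one-time-step problems in elastoplasticity by a slant Newton method*, SIAM J. Sci. Comput. **31** (2009), 1558–1580.

[6] A. Harten, *ENO schemes with subcell resolution*, J. Comput. Phys. **83** (1989), 148–184.

[7] M. A. Hernández, M. J. Rubio, *A uniparametric family of iterative processes for solving nondifferentiable equations*, J. Math. Anal. Appl. **275** (2002), 821–834.

[8] M. Hintermüller, K. Ito, K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. **13** (2003), 865–888.

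[9] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1991), 454–466.

[10] J. Moser, *A new technique for the construction of solutions of nonlinear differential equations*, Proc. Nat. Acad. Sci. USA **47** (1961), 1824–1831.

[11] A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, 1983.

[12] F. A. Potra, L. Qi, D. Sun, *Secant methods for semismooth equations*, Numer. Math. **80** (1998), 305–324.

[13] I. Smears, E. Süli, *Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients*, SIAM J. Numer. Anal. **52** (2014), 993–1016.

[14] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim. **13** (2003), 805–841.

[15] D. Wachsmuth, G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829, 2025.
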